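# Quantum Linear Classification by Lazy Poisson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in learning is to separate $n$ labeled points in $\mathbb R^d$ by a hyperplane whose margin is within $\varepsilon$ of the best possible. Classically, $\tilde O((n+d)/\varepsilon^2)$ entries of the data suffice. Known quantum algorithms take the square root of $n$ and $d$, but lose heavily in accuracy: the best published bound we know of is $\tilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^7)$. We show that this loss is unnecessary. Our algorithm, lazyPEG, makes $\tilde O(\sqrt{n+d}/\varepsilon^2+1/\varepsilon^3)$ quantum queries. We also prove that $\Omega(\sqrt{n+d}/\varepsilon^2)$ queries are needed whenever $n,d\ge1/\varepsilon^2$, which settles the complexity in that range up to logarithmic factors. The algorithm adapts a sampling scheme from sensor networks. Examples and features activate themselves through Poisson processes, stale activation rates supply a list of candidates, and quantum search is used only for candidates that the list misses.

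## 1. Introduction

A central question about quantum learning algorithms is whether their speedup in the size of the data must be paid for in accuracy. Linear classification is a natural test. Clarkson, Hazan and Woodruff [7] find an $\varepsilon$-optimal separator in time $\tilde O((n+d)/\varepsilon^2)$ by alternately sampling examples and features. Li, Chakrabarti and Wu [15] gave a quantum version costing $\tilde O(\sqrt n/\varepsilon^4+\sqrt d/\varepsilon^8)$. They proved an $\Omega(\sqrt n+\sqrt d)$ lower bound for constant $\varepsilon$ and left the dependence on $\varepsilon$ open. The second term was later improved to $\sqrt d/\varepsilon^7$ [16].

Three things make the sampling expensive on a quantum computer. (1) Both sampling distributions have normalizers, which are sums over all examples or all features. (2) A sampled feature needs an importance weight, which depends on a coordinate of a classifier that is stored only implicitly. (3) The distributions keep changing, so each new batch of samples seems to need a search of its own.

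In this paper we remove all three costs. We define a classical random process, *Poisson Extragradient* (PEG), and simulate it exactly, with high probability, by a quantum algorithm called lazyPEG.

**A sensor selection approach toward classification.** Golovin, Faulkner and Krause [10] showed how to run exponential weights across sensors that cannot afford to stay up to date. Each sensor draws its own Poisson variable. It reports to a server whenever a stale overestimate of its rate says that it might be selected. The server then reuses the sensor's random number to determine what would have happened at the true rate. We treat the rows and columns of the data matrix as sensors, with queries in place of messages.

**Keeping stale rates useful.** In [10] a stale rate is always an overestimate. Our rates can grow unnoticed, so some activations must be found by search. To keep their number small, we average the iterates along a binary counter. This bounds their total squared movement at all time scales at once.

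**Our main contributions.**

- A Poisson gradient estimator that needs no normalizer and uses the current iterate only through comparisons and signs.
- A quantum algorithm for linear classification with $\tilde O(\sqrt{n+d}/\varepsilon^2+1/\varepsilon^3)$ queries, and the same running time given quantum-readable memory.
- A lower bound of $\Omega(\sqrt{n+d}/\varepsilon^2)$ queries for $n,d\ge1/\varepsilon^2$, which holds even for finding any separator.

Up to logarithms, $n,d\ge1/\varepsilon^2$ is the range in which the classical algorithm is sublinear in $nd$. Outside it our upper bound still holds, but we do not claim that it is optimal.

## 2. The Linear Classification Problem

### 2.1 Maximizing the Margin

The input is a matrix $X\in\mathbb R^{n\times d}$. Its rows $X_i$ are the examples multiplied by their labels, and they have Euclidean norm $\|X_i\|\le1$. The *margin* is
$$\sigma=\max_{\|w\|\le1}\min_i X_iw .$$
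By the minimax theorem, $\sigma$ is also the distance from the origin to the convex hull of the rows.

Writing down $w$ can take time $d$, so, as in [15, 16], the classifier is returned as a combination of examples. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a vector $\alpha\in\mathbb R^n$, given by its nonzero entries, such that $w=X^\top\alpha$ satisfies $\|w\|\le1$ and $\min_iX_iw\ge\sigma-\varepsilon$.

We may assume that $\sigma\ge\varepsilon$. Indeed, the matrix with rows $(X_i,\varepsilon)/2$ has margin $\sigma'=\frac12\sqrt{\sigma^2+\varepsilon^2}\ge\varepsilon/2$. If $\alpha$ is an $\varepsilon/2$-solution for it, then $\alpha/2$ is a $2\varepsilon$-solution for $X$. Also $|2\sigma'-\sigma|\le\varepsilon$, so estimates of the margin transfer as well.

### 2.2 The Quantum Query Model

A query is the unitary $|i,j,b\rangle\mapsto|i,j,b\oplus X_{ij}\rangle$. Put $N=n+d$. The notation $\tilde O$ hides powers of $\log(2N/\varepsilon)$. Throughout, we use
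$$\Lambda=C_0\ln(2N/\varepsilon),\qquad \kappa=\Lambda^{-3},\qquad \Delta=\varepsilon/1000 .$$
Let $B$ be the power of two in $[\Lambda^5/\varepsilon,\,2\Lambda^5/\varepsilon)$, and let $H=1+\log_2B$.

The absolute constant $C_0$ is sufficiently large. In particular, $\Lambda\ge2000$, $H\le\Lambda/100$ and $(NB\Lambda)^{10}\le e^{\Lambda}$. We call an event *negligible* if it has probability $O(e^{-\Lambda})$. All the negligible events in one run together have probability at most $1/\Lambda$.

## 3. Classical Algorithm for Linear Classification

Fix a guess $\lambda\in[\varepsilon,\sigma]$. Section 4.3 explains how to choose it. We minimize $\frac\lambda2\|w\|^2$ subject to $Xw\ge\lambda\mathbf 1$. With multipliers $y\in\mathbb R^n_{>0}$, the associated monotone operator at $z=(w,y)$ is
$$F(z)=(\lambda w-X^\top y,\;Xw-\lambda\mathbf 1).$$
Neither $w$ nor $y$ is normalized. We call $z$ *bounded* if $\|w\|^2\le\Lambda^2$ and $\|y\|_1\le\Lambda^2$.

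### 3.1 Poisson Sampling of a Single Gradient

The estimator of [7] samples column $j$ with probability proportional to $w_j^2$, divides by $w_j$, and clips the result. Dividing by an approximation of $w_j$ would introduce bias. We instead use the identity $|w_j|=\int_0^{w_j^2}dx/(2\sqrt x)$, so that the weight of a sample depends on the location of a Poisson point.

An *index* $v$ is a row or a column. Let $\operatorname{clip}$ denote projection onto $[-B,B]$.

> **The Poisson Batch at $z=(w,y)$**
>
> 1. Give row $i$ the rate $p_i=y_i$, and column $j$ the rate $p_j=w_j^2$.
> 2. For each index $v$, take a fresh Poisson process $\Pi_v$ of intensity $B$ on $(0,\infty)$. Each point $x\in\Pi_v$ with $x\le p_v$ is an *activation*.
> 3. Let $\hat y_i$ be the number of activations of row $i$, divided by $B$.
> 4. Let $m_i$ be the sum, over all column activations $(j,x)$, of
> $$f_i(j,x)=\frac{\operatorname{sign}(w_j)}B\operatorname{clip}\Big(\frac{X_{ij}}{2\sqrt x}\Big).$$
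> 5. Return $G=(\lambda w-X^\top\hat y,\;m-\lambda\mathbf 1)$.

**Proposition 1.** *At a bounded point, $\mathbb E\hat y=y$ and $\mathbb E\|X^\top(\hat y-y)\|^2\le\Lambda^2/B$. For every $i$, $|\mathbb Em_i-X_iw|\le1/B$ and $\operatorname{Var}m_i\le\Lambda/B$.*

All proofs are in the appendices.

### 3.2 The Poisson Extragradient Algorithm

We take mirror-prox steps [18, 12] in the coordinates $\zeta=(w,\theta)$, where $y_i=e^{\theta_i}$. The symbols $\zeta$ and $z$ with the same decorations denote the same point. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$.

> **Algorithm PEG($\lambda$)**
>
> Start at $\zeta_0=(0,-(\ln n)\mathbf 1)$. For $t=0,\dots,B-1$:
>
> 1. Draw a batch $G_t$ at $\zeta_t$, and set $\zeta'_t=\zeta_t-\kappa G_t$.
> 2. Draw a batch $G'_t$ at $\zeta'_t$, and set $\zeta_t^+=\zeta_t-\kappa G'_t$.
> 3. With $\nu=\nu(t+1)$, set
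> $$\zeta_{t+1}=\frac{\zeta_t^++\frac1H\sum_{l=0}^{\nu}\zeta_{t+1-2^l}}{1+(\nu+1)/H}.$$
>
> Return $\bar w=\frac1B\sum_tw'_t$ and $\hat r$, the number of column activations in the batches $G'_t$ divided by $B^2$.

We measure movement by
$$h(z,\tilde z)^2=\|w-\tilde w\|^2+\|\sqrt y-\sqrt{\tilde y}\|^2,$$
where square roots are taken entrywise. The usual analysis controls the squared distance between consecutive points. Passing to points $2^l$ steps apart by the triangle inequality would lose a factor $2^l$. Step 3 avoids this loss.

**Theorem 2.** *Let $\varepsilon\le\lambda\le\sigma$. With probability at least $1-5/\Lambda$, the following all hold.*

*(a) Every batch is drawn at a bounded point, and has at most $3\Lambda^2B$ row activations and at most $3\Lambda^2B$ column activations. For each $i$, the sum of $f_i(j,x)^2$ over all column activations of the run is at most $5\Lambda$.*

*(b) The output satisfies*
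$$\min_iX_i\bar w\ge\lambda-\Delta,\qquad \|\bar w\|^2\le\hat r+\Delta,\qquad |\hat r-\lambda^2/\sigma^2|\le3\Delta/\lambda .$$

*(c) The movement satisfies*
$$\sum_{t=0}^{B-1}h(z_t,z'_t)^2+\sum_{t=1}^{B}h(z_t,z_{t^-})^2\le\Lambda^2 .$$

## 4. Quantum Algorithm for Linear Classification

The quantum algorithm stores only the past activations, together with the signs attached to column activations. These determine every iterate. Its job is to find the activations of the next batch.

### 4.1 Evaluating a Single Rate

A coordinate $w_j$ is a sum with cancellations, so we cannot cheaply estimate it to small relative error. We therefore work with an overestimate of each rate. At any stage of the run, let $\mu_j$ be the sum of $X_{ij}^2/B^2$ over all row activations so far, counted with multiplicity. Define the *envelope* $\rho\ge p$ by
$$\rho_i=y_i,\qquad \rho_j=w_j^2+\mu_j .$$

**Proposition 3.** *Suppose Theorem 2(a) holds. Fix a point $z_t$ or $z'_t$ and an accuracy $g\in[1/B,1]$. Given the earlier activations and an index $v$, a quantum subroutine with $\tilde O(B/g)$ queries and error probability at most $e^{-2\Lambda}$ returns:*

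- *a number $\tilde\rho_v\in[e^{-g}\rho_v,e^g\rho_v]$;*
- *an interval $I\ni p_v$ of length at most $g\rho_v$;*
- *the sign of $w_v$, if $v$ is a column and $0\notin I$.*

*With $\tilde O(B^2)$ queries, the rate and the sign can be computed exactly.*

### 4.2 Lazy Activation

**A naive scheme.** Quantum search finds the $\tilde O(B)$ active indices of one batch with $\tilde O(\sqrt{NB})$ evaluations. Each evaluation costs $\tilde O(B)$ and there are $2B$ batches, so the searches cost $\tilde O(\sqrt N B^{5/2})$ in all. To save the remaining factor $\sqrt B$, we find most candidates well in advance.

**Windows.** Fix the Poisson processes of all $2B$ batches at the outset. We arrange the run in a tree, in which each node $a$ has a point and a *window* $W_a$ of consecutive batches.

- The root is node $0$. Its point is $z_0$ and its window is the whole run.
- Node $t$, for $1\le t<B$, has parent $t^-$ and point $z_t$. Its window consists of the batches of iterations $t,\dots,t+2^{\nu(t)}-1$.
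- Each node $t\ge0$ also has two leaves. Their points are $z_t$ and $z'_t$, and their windows are the single batches $G_t$ and $G'_t$.

Write $a^-$ for the parent of $a$. The tree has $3B$ nodes and depth at most $H$. A child's window lies inside its parent's, and siblings have disjoint windows. Hence
$$\sum_a|W_a|\le2B(H+1).\tag{4.1}$$

Let $\rho^a$ be the envelope at the point of $a$, with $\mu$ evaluated just before $W_a$. It depends only on batches before $W_a$. Let $E^a_v$ be the smallest Poisson point of index $v$ among the batches in $W_a$. Finally, put
$$g_0=\frac1{4H},\qquad \tau_a=\exp\Big(1-\frac{\operatorname{depth}(a)}H\Big)\in[1,e].$$
We maintain candidate lists $S_a$ satisfying
$$\{v:E^a_v\le\tau_a\rho^a_v\}\subseteq S_a\subseteq\{v:E^a_v\le e^{2g_0}\tau_a\rho_v^a\}.\tag{4.2}$$
The threshold shrinks with depth. An index therefore escapes its parent's list only if its envelope has grown appreciably.

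> **The Lazy Activation Protocol at node $a$**
>
> Run this when $W_a$ begins, handling parents before children. The root's parent list is empty. To *test* $v$, compute $\tilde\rho_v^a$ with accuracy $g_0$, and accept if $E_v^a\le e^{g_0}\tau_a\tilde\rho_v^a$.
>
> 1. *Inherit.* Test each $v\in S_{a^-}$, and put those accepted in $S_a$.
> 2. *Repair.* Run quantum search (Lemma 9) with the same test, rejecting members of $S_{a^-}$. Add the indices found to $S_a$.
> 3. *Thin.* If $a$ is a leaf, do the following for each $v\in S_a$. Compute intervals $I\ni p_v$ with $g=1,\frac12,\dots,\frac1B$, until $I$ contains no point of $\Pi_v$. If this never happens, compute $p_v$ exactly. Record the activations of $v$, with their sign if $v$ is a column.

We call the resulting implementation lazyPEG. It inspects future Poisson points, but this creates no bias, because it records exactly the activations that PEG would.

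**Theorem 4.** *Let $\varepsilon\le\lambda\le\sigma$. With probability at least $1-8/\Lambda$, the conclusions of Theorem 2 hold, and lazyPEG returns the output of PEG on the same Poisson processes using $\tilde O(\sqrt NB^2+B^3)$ queries. It represents $\bar w$ as a combination of $\tilde O(B^2)$ rows.*

### 4.3 The Complete Algorithm

Run lazyPEG with $\lambda=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until $\hat r\ge1/5$. Then return
$$w=\frac{\bar w}{\sqrt{\hat r+\Delta}},\qquad \hat\sigma=\frac{\lambda-\Delta}{\sqrt{\hat r+\Delta}} .$$
Abort if $\lambda$ exceeds $1$ or if a run exceeds the query bound of Theorem 4.

**Theorem 5.** *With probability at least $2/3$, this algorithm returns an $\varepsilon$-solution with $\tilde O(1/\varepsilon^2)$ nonzero coefficients, and an estimate of $\sigma$ within $\varepsilon$. Its number of queries is*
$$\tilde O\Big(\frac{\sqrt{n+d}}{\varepsilon^2}+\frac1{\varepsilon^3}\Big).$$

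For running time we count gates, queries, and operations on a classically writable, quantum-readable memory (QRAM), as in [3].

**Corollary 6.** *If the entries of $X$ have $\tilde O(1)$ bits, the same bound holds for running time.*

## 5. A Matching Lower Bound

Our hard instances hide about $1/\varepsilon^2$ bits, all of which can be read from any separator. Each bit is determined by which row of a block lacks an extra nonzero entry. Taking many rows per block gives the term in $n$. Allowing many locations for the extra entry gives the term in $d$.

**Theorem 7.** *Let $\varepsilon\le1/14$ and $n,d\ge1/\varepsilon^2$. Suppose that, on every input with $\sigma\ge2\varepsilon$, a quantum algorithm finds with probability at least $2/3$ a vector $w$ with $X_iw>0$ for all $i$. The vector may be given explicitly or as $X^\top\alpha$. Then the algorithm makes $\Omega(\sqrt{n+d}/\varepsilon^2)$ queries.*

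An $\varepsilon$-solution gives such a vector. In this range $1/\varepsilon\le\sqrt{n+d}$, so the query complexity of linear classification is $\tilde\Theta(\sqrt{n+d}/\varepsilon^2)$.

## 6. Related Work

**Sublinear classification.** The closest works are [15, 16], which study the same problem with the same oracle and output format. Sampling columns by squared weight and clipping the estimates are due to [7]. The quantum perceptron [13] and the algorithm of [20] for minimizing a maximum of losses use stronger oracles, in which one query accesses a whole example or evaluates its loss.

**Quantum algorithms for games.** When both players have simplex constraints, Bouland et al. [4] obtain $\tilde O(\sqrt N/\varepsilon^{2.5}+1/\varepsilon^3)$ by maintaining overestimates of a slowly changing Gibbs distribution. Gao et al. [9] combine optimistic updates with batched quantum sampling, much like the naive scheme of Section 4.2. A recent preprint [21] gives $\tilde O(N/\varepsilon^{4/3})$ queries. These results do not cover a player in the Euclidean ball. A row lacking a single entry also underlies the $\Omega(\sqrt{N/\varepsilon})$ lower bound for such games in [19]. Searching an implicitly sampled set, and then removing the long random string, follows Apers and de Wolf [3].

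**Sampling and averaging.** Poisson activation under stale rates, followed by correction using the same random number, comes from [10]. It is a relative of Poisson thinning [14]. Our averaging step resembles Lookahead methods for games [6] and recursive regularization [1]. We use it for a different purpose, namely the movement bound of Theorem 2(c).

## 7. Conclusions

We determined the quantum query complexity of linear classification for $n,d\ge1/\varepsilon^2$, up to logarithmic factors. The quadratic speedup in $n+d$ comes with the classical dependence on $\varepsilon$. The algorithm separates the learning process from the search for its samples, and makes the process stable enough for most searches to be shared. We leave open the complexity when $n$ or $d$ is below $1/\varepsilon^2$. Our lower bound also does not apply to estimating $\sigma$ without producing a classifier.

## Appendix A. Results for the Classical Algorithm

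We use Campbell's formulas. If $Z$ is the sum of a function $f$ over the points of a Poisson process, then $\mathbb EZ=\int f$, $\operatorname{Var}Z=\int f^2$ and $\mathbb Ee^Z=\exp\int(e^f-1)$. The integrals are against the intensity measure. For $|f|\le1$, it follows that
$$\mathbb Ee^{\pm(Z-\mathbb EZ)}\le e^{\operatorname{Var}Z},\qquad \mathbb Ee^{\sum f^2}\le e^{2\operatorname{Var}Z}.\tag{A.1}$$

**Proof of Proposition 1.** The $\hat y_i$ are independent, with means $y_i$ and variances $y_i/B$. This gives the first two claims.

Without clipping, $m_i$ would have mean $X_iw$. In column $j$, clipping acts only for $x<x_j:=X_{ij}^2/(4B^2)$. It therefore changes the mean by at most
$$\sum_j\int_0^{x_j}\frac{|X_{ij}|}{2\sqrt x}\,dx=\sum_j\frac{X_{ij}^2}{2B}\le\frac1B .$$
Summing over the $j$ with $X_{ij}\ne0$, we also have
$$B\operatorname{Var}m_i=\sum_j\int_0^{w_j^2}\min\Big(B^2,\frac{X_{ij}^2}{4x}\Big)dx\le\sum_j\frac{X_{ij}^2}4\Big(1+\ln\Big(1+\frac{4B^2w_j^2}{X_{ij}^2}\Big)\Big).$$
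Apply Jensen's inequality with weights $X_{ij}^2$, placing any remaining weight on $\ln1$. The right side is then at most $\frac14(1+\ln(1+4B^2\|w\|^2))\le\Lambda$. ∎

**Proof of Theorem 2.**

*Step 1: comparators.* Let $X^\top\omega$, with $\omega$ a probability vector, be the point of the convex hull nearest the origin. Its norm is $\sigma$, and $X_iX^\top\omega\ge\sigma^2$ for all $i$. Put
$$r=\lambda^2/\sigma^2\le1,\qquad w^*=(\lambda/\sigma^2)X^\top\omega,\qquad y^*=r\omega .$$
Then $\|w^*\|^2=\|y^*\|_1=r$, $Xw^*\ge\lambda\mathbf 1$ and $X^\top y^*=\lambda w^*$. For $u=(w^*,q)$,
$$\langle F(z),z-u\rangle=\lambda\langle w,w-w^*\rangle+\langle y,Xw^*-\lambda\mathbf 1\rangle+\langle q,\lambda\mathbf 1-Xw\rangle .$$
The middle term is nonnegative, so
$$\langle F(z),z-u\rangle\ge\begin{cases}\lambda\|w-w^*\|^2&\text{if }q=y^*,\\ \lambda-X_iw&\text{if }q=y^*+\mathbf e_i,\\ \frac\lambda2(\|w\|^2-r)&\text{if }q=0.\end{cases}\tag{A.2}$$
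We use only these $n+2$ comparators.

*Step 2: noise.* For the analysis, stop the run before any batch that would be drawn at an unbounded point. All sums in this step are over batches actually drawn. Put $\xi_t=G_t-F(z_t)$ and $\xi'_t=G'_t-F(z'_t)$. For $\xi=(\xi^w,\xi^\theta)$, write
$$\|\xi\|_z^2=\|\xi^w\|^2+\sum_iy_i(\xi_i^\theta)^2 .$$
With probability at least $1-5/\Lambda$, the following five statements hold.

(i) The bounds in (a) on activation counts and sums of squares hold. Each count is conditionally Poisson with mean at most $\Lambda^2B$, so it exceeds $3\Lambda^2B$ with negligible probability. Iterating (A.1) over at most $2B$ batches bounds the exponential moment of each sum of squares by $e^{4\Lambda}$. So that sum exceeds $5\Lambda$ with negligible probability.

(ii) For every $i$, the noise $\xi_i^\theta$ of each batch has absolute value at most $3\Lambda+1$. So does its sum over all primed batches. In each case the conditional variances sum to at most $\Lambda$ and the biases sum to at most $1$. By (A.1), failure is negligible.

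(iii) $\sum_t(\|\xi_t\|_{z_t}^2+\|\xi'_t\|_{z'_t}^2)\le6\Lambda^4$. By Proposition 1, each batch contributes conditional mean at most $3\Lambda^3/B$. Markov's inequality bounds the failure probability by $1/\Lambda$.

(iv) For $q\in\{0,y^*\}$, every partial sum of $\langle\xi'_t,z'_t-u\rangle$ has absolute value at most $3\Lambda^3$. Each term has conditional mean at most $(\Lambda^2+1)/B$ in absolute value. Its conditional $L^2$ norm is at most
$$\frac{\Lambda(\Lambda+1)}{\sqrt B}+(\Lambda^2+1)\sqrt{\frac{2\Lambda}B}\le\frac{2\Lambda^{5/2}}{\sqrt B}.$$
By Kolmogorov's maximal inequality for martingales, the centered partial sums exceed $2\Lambda^3$ in absolute value with probability at most $1/\Lambda$, for each of the two comparators.

(v) $|\hat r-\bar r|\le\Delta$, where $\bar r=\frac1B\sum_t\|w'_t\|^2$. The difference is a martingale sum of variance at most $\Lambda^2/B^2$. Chebyshev's inequality bounds the failure probability by $1/\Lambda$.

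Assume (i)–(v) from now on. Every batch drawn then satisfies
$$\kappa\|G^w\|\le4\kappa\Lambda^2\le1,\qquad \kappa\|G^\theta\|_\infty\le5\kappa\Lambda\le0.1 .\tag{A.3}$$

*Step 3: one extragradient step.* Define the Bregman divergence
$$D(z,\tilde z)=\tfrac12\|w-\tilde w\|^2+\sum_i\Big(y_i\ln\frac{y_i}{\tilde y_i}-y_i+\tilde y_i\Big).$$
Since $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we have $D\ge h^2/2$.

Drop the subscript $t$, and suppose that $z,z',z^+$ are bounded. Two uses of the three-point identity give
$$D(u,z^+)-D(u,z)=-\kappa\langle G',z'-u\rangle+\kappa\langle G'-G,z'-z^+\rangle-D(z^+,z')-D(z',z).$$
Put $h_1=h(z,z')$ and $h_2=h(z',z^+)$. For bounded points, Cauchy–Schwarz gives $\|y-\tilde y\|_1\le2\Lambda\|\sqrt y-\sqrt{\tilde y}\|$. Together with $|a^\top Xb|\le\|a\|_1\|b\|$, this yields
$$\kappa\langle F(z')-F(z),z'-z^+\rangle\le5\kappa\Lambda h_1h_2\le(h_1^2+h_2^2)/8 .$$
By (A.3), the vectors $y,y',y^+$ agree entrywise within a factor $e^{0.2}$. Hence $(\sqrt{y'_i}+\sqrt{y_i^+})^2\le5\min(y_i,y'_i)$, and
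$$\kappa|\langle\xi,z'-z^+\rangle|\le\sqrt5\,\kappa\|\xi\|_zh_2\le h_2^2/8+10\kappa^2\|\xi\|_z^2 .$$
The same bound holds for $\xi'$ with $\|\xi'\|_{z'}$. Combining these estimates,
$$\begin{aligned}D(u,z^+)-D(u,z)\le{}&-\kappa\langle F(z'),z'-u\rangle-h_1^2/4\\&-\kappa\langle\xi',z'-u\rangle+10\kappa^2(\|\xi\|_z^2+\|\xi'\|_{z'}^2).\end{aligned}\tag{A.4}$$

*Step 4: averaging.* Let $\Phi(\zeta)=\frac12\|w\|^2+\sum_ie^{\theta_i}$, so that $\nabla\Phi(\zeta)=z$. As a function of $\zeta$, $D(u,z)$ equals $\Phi(\zeta)-\langle u,\zeta\rangle$ plus a constant. So if $\bar\zeta$ is the average of points $\zeta^k$ with positive weights $c_k$, then
$$\sum_kc_k\big(D(u,z^k)-D(u,\bar z)\big)=\sum_kc_k\big(\Phi(\zeta^k)-\Phi(\bar\zeta)-\langle\bar z,\zeta^k-\bar\zeta\rangle\big)=\sum_kc_kD(\bar z,z^k).$$
Define the potential
$$\Psi_t=D(u,z_t)+\frac1H\sum_{l=0}^{H-1}D\big(u,z_{2^l\lfloor t/2^l\rfloor}\big).$$
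In passing from $t$ to $t+1$, exactly the terms with $l\le\nu(t+1)$ change. In each of them, $z_{t+1}$ replaces $z_{t+1-2^l}$.

Apply the identity to step 3 of PEG, and keep only the term $l=\nu(t+1)$ on its right side. This gives
$$\Psi_{t+1}-\Psi_t\le D(u,z_t^+)-D(u,z_t)-\frac{h(z_{t+1},z_{(t+1)^-})^2}{2H}.\tag{A.5}$$
For each comparator, $\Psi_0=2D(u,z_0)\le3+4\ln(2n)\le\Lambda$.

*Step 5: summation.* Suppose that all points in the first $k$ iterations are bounded. For $q\in\{0,y^*\}$, we sum (A.4) and (A.5) and use (iii) and (iv):
$$\Psi_k+\sum_{t<k}\Big(\kappa\langle F(z'_t),z'_t-u\rangle+\frac{h(z_t,z'_t)^2}4+\frac{h(z_{t+1},z_{(t+1)^-})^2}{2H}\Big)\le\Lambda+4 .\tag{A.6}$$
For $q=y^*$, every term on the left is nonnegative by (A.2). Thus $h(u,z_k)^2\le4\Lambda$, and so $\|w_k\|$ and $\|\sqrt{y_k}\|$ are at most $1+2\sqrt\Lambda$. By (A.3), the points $z_k$, $z'_k$ and $z_k^+$ are bounded in turn. By induction the run never stops, which proves (a).

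At $k=B$, the same inequality bounds the sum in (c) by $4\Lambda H\le\Lambda^2$. This proves (c).

For $q=y^*+\mathbf e_i$ and $k=B$, statement (ii) shows that the right side of (A.6) grows by at most $\kappa(3\Lambda+1)\le1$. For every comparator we therefore have
$$\frac1B\sum_t\langle F(z'_t),z'_t-u\rangle\le\frac{2\Lambda}{\kappa B}\le\Delta .$$
By (A.2), $X_i\bar w\ge\lambda-\Delta$ for all $i$, and $\bar r\le r+2\Delta/\lambda$. Convexity and the definition of $\sigma$ give
$$\bar r\ge\|\bar w\|^2\ge(\lambda-\Delta)^2/\sigma^2\ge r-2\Delta/\lambda .$$
Together with (v), these prove (b). ∎

## Appendix B. Results in the Quantum Query Model

We use three standard tools. Consider a subroutine that accepts with unknown probability $P$.

- *Amplitude estimation* [5]. With $O(M)$ calls to the subroutine and its inverse, we can estimate $P$ within $2\pi\sqrt P/M+\pi^2/M^2$, with probability at least $8/\pi^2$.
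- *Amplitude amplification* [5]. If $P>0$, we can sample its output conditioned on acceptance with $O(1/\sqrt P)$ expected calls.
- *Maximum finding* [8]. The maximum of $K$ numbers can be found with $O(\sqrt K)$ queries, with probability at least $1/2$.

Repetition reduces each error probability to $e^{-3\Lambda}$ at a cost factor $O(\Lambda)$. Subroutines used in superposition are run with fixed budgets and deferred measurements.

The first lemma is the slicing method of Heinrich [11] and Montanaro [17], in the form we need.

**Lemma 8.** *Given queries to $a\in\mathbb R^K$ and $g\in(0,1]$, we can estimate $\sum_ka_k$ within $g\|a\|$, and $\|a\|^2$ within $g\|a\|^2$, with $O(\sqrt K/g)$ queries up to logarithmic factors in $K/g$ and the inverse error probability.*

*Proof.* Find $m=\max_k|a_k|$, and return zeros if $m=0$. Otherwise pick $k$ uniformly and accept with probability $a_k^2/m^2$. Then $P=\|a\|^2/(Km^2)\ge1/K$, so $M=O(\sqrt K/g)$ gives relative error $g$.

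For the sum, put $l_0=\lceil\log_2(2K/g)\rceil$. Entries of magnitude at most $2^{-l_0}m$ contribute at most $g\|a\|/2$ in total. Divide the others into $2l_0$ classes, by sign and by magnitude in $(s/2,s]$, where $s=2^{-l}m$ and $0\le l<l_0$.

Let $S$ be the sum of the magnitudes in one class. Pick $k$ uniformly, and accept with probability $|a_k|/s$ if it lies in that class. Then $P=S/(Ks)$. Since $sS\le2\|a\|^2$ and $s\le\|a\|$, amplitude estimation determines $S$ within
$$\big(2\pi\sqrt{2K}/M+\pi^2K/M^2\big)\|a\| .$$
Taking $M=O(l_0\sqrt K/g)$ makes this at most $g\|a\|/(4l_0)$. ∎

The second lemma allows a test to behave arbitrarily on borderline indices.

**Lemma 9.** *Let $Y^-\subseteq Y^+$ be unknown sets of indices. Suppose a test accepts each $v\in Y^-$ with probability at least $1/2$, and each $v\notin Y^+$ with probability at most $e^{-2\Lambda}$. Except with negligible probability, we can list a set $S$ with $Y^-\subseteq S\subseteq Y^+$ using $\tilde O(\sqrt{N(1+|Y^+|)})$ calls to the test.*

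*Proof.* Let $A\le|Y^+|+1$ be the sum of the acceptance probabilities. Apply amplitude estimation to the test on a uniform index, with $M=\lceil100\sqrt N\rceil$. This gives $\tilde A$ with $|\tilde A-A|\le0.07\sqrt A+0.001$.

If $\tilde A<1/4$, then $A<1/2$. So $Y^-$ is empty, and we return the empty set.

Otherwise $A\ge1/8$ and $\tilde A\in[A/2,2A]$. Draw $\lceil8\tilde A\Lambda\rceil$ independent accepted indices by amplitude amplification. With restarts, each costs $\tilde O(\sqrt{N/A})$ calls, for a total of $\tilde O(\sqrt{NA})$.

A draw hits a given member of $Y^-$ with probability at least $1/(2A)$. That member is therefore missed with probability at most $e^{-2\Lambda}$. A draw falls outside $Y^+$ with probability at most $Ne^{-2\Lambda}/A$. A union bound finishes the proof. ∎

**Proof of Proposition 3.** Every iterate has the form
$$w_j=\sum_{\text{row activations }k}c_k\frac{X_{i_kj}}B,\qquad \theta_i=c+\sum_{\text{column activations }k}c'_kf_i(j_k,x_k).\tag{B.1}$$
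The scalars $c,c_k,c'_k$ are known, and $c_k,c'_k$ depend on $k$ only through its batch.

Moreover, $|c_k|,|c'_k|\le1$. Indeed, new coefficients are $0$, $\pm\kappa$ or $-\kappa^2\lambda$. Steps 1 and 2 of PEG multiply old coefficients by $1$, $1-\kappa\lambda$ or $1-\kappa\lambda+\kappa^2\lambda^2$. Step 3 takes convex combinations.

Each sum in (B.1) has $K=O(\Lambda^2B^2)$ terms, and each term needs one entry of $X$. This proves the claim about exact evaluation.

For a row, the vector of terms has squared norm at most $5\Lambda$. Lemma 8 gives $\tilde\theta_i$ within $g/10$ of $\theta_i$. Return $\tilde\rho_i=e^{\tilde\theta_i}$ and $I=[e^{\tilde\theta_i-g/10},e^{\tilde\theta_i+g/10}]$.

For a column, the vector of terms has squared norm at most $\mu_j$. Put $g'=g/100$. Apply Lemma 8 to this vector and to $(X_{i_kj}/B)_k$, obtaining
$$|\tilde w_j-w_j|\le g'\sqrt{\mu_j},\qquad |\tilde\mu_j-\mu_j|\le g'\mu_j .$$
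The interval $J=\tilde w_j\pm2g'\sqrt{\tilde\mu_j}$ contains $w_j$ and lies within $4g'\sqrt{\mu_j}$ of it. So every element of $I=\{s^2:s\in J\}$ is within $20g'\rho_j$ of $w_j^2$. Return this $I$ and $\tilde\rho_j=\tilde w_j^2+\tilde\mu_j$. If $0\notin I$, then $0\notin J$, and $J$ determines the sign. ∎

**Proof of Theorem 4.** The first three steps concern only PEG and its Poisson processes. In particular, we never condition on what the quantum algorithm has inspected.

*Step 1: movement of the envelopes.* On the event of Theorem 2, each batch increases $\|\mu\|_1$ by at most $3\Lambda^2/B$. Hence $\|\rho^a\|_1\le8\Lambda^2$ at every node.

For a node other than the root, put $\delta_a=\|\sqrt{\rho^a}-\sqrt{\rho^{a^-}}\|$. Let $z^a$ be the point of $a$. For a column, $\sqrt{\rho_j}$ is the Euclidean norm of $(w_j,\sqrt{\mu_j})$. It follows that
$$\delta_a^2\le h(z^a,z^{a^-})^2+\|\mu^a-\mu^{a^-}\|_1 .$$
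At most $|W_a|$ batches separate the starts of $W_{a^-}$ and $W_a$. So Theorem 2(c) and (4.1) give
$$\sum_a\delta_a^2\le\Lambda^2+\frac{3\Lambda^2}B\sum_a|W_a|=O(\Lambda^3).\tag{B.2}$$

*Step 2: sizes of the lists.* Let $U_a$ be the rightmost set in (4.2). At the root put $Y_a=U_a$. Elsewhere put
$$Y_a=\{v:\;e^{4g_0}\tau_a\rho_v^{a^-}<E^a_v\le e^{2g_0}\tau_a\rho_v^a\}.$$
Condition on the batches before $W_a$. This fixes $\rho^a$ and $\rho^{a^-}$. The $E_v^a$ remain independent exponential variables of rate $B|W_a|$.

An index can belong to $Y_a$ only if $\sqrt{\rho_v^a}>e^{g_0}\sqrt{\rho_v^{a^-}}$. In that case
$$\rho_v^a\le\frac4{g_0^2}\Big(\sqrt{\rho_v^a}-\sqrt{\rho_v^{a^-}}\Big)^2 .$$
The conditional means of $|U_a|$ and $|Y_a|$ are therefore $O(B|W_a|\|\rho^a\|_1)$ and $O(H^2B|W_a|\delta_a^2)$.

A sum of independent indicators exceeds twice its mean plus $\Lambda$ with probability at most $e^{-\Lambda}$. So, on the event of Theorem 2 and outside negligible events,
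$$|U_a|=\tilde O(B|W_a|),\qquad |Y_a|=\tilde O(1+B|W_a|\delta_a^2).\tag{B.3}$$
The second bound is for nodes other than the root. At the root, $|Y_a|=\tilde O(B^2)$.

*Step 3: close comparisons.* For a batch and an index with $\rho_v>0$, let $\gamma_v\rho_v$ be the distance from $p_v$ to the nearest point of $\Pi_v$. Given the earlier batches, $\Pr[\gamma_v\le s]\le2B\rho_vs$. Define
$$Q_v=\mathbf 1\{\gamma_v\le1\}\min(B,1/\gamma_v).$$
Integrating its tail bounds its conditional mean by $2B\rho_v(1+\ln B)$.

Sum $Q_v$ over all indices and over all batches with $\|\rho\|_1\le8\Lambda^2$. This condition is decided before the batch, and it always holds on the event of Theorem 2. The sum has expectation $\tilde O(B^2)$. By Markov's inequality, it is $\tilde O(B^2)$ with probability at least $1-1/\Lambda$.

*Step 4: correctness.* Fix Poisson processes for which Theorem 2 and the preceding bounds hold. We prove by induction, in processing order, that (4.2) holds and that the recorded activations are those of PEG. Each subroutine call fails with negligible probability.

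By Proposition 3, the test accepts members of the leftmost set in (4.2) and rejects indices outside $U_a$, each with error at most $e^{-2\Lambda}$. This handles inherited indices.

If $v\notin S_{a^-}$ at a node other than the root, the parent's invariant gives
$$E_v^a\ge E_v^{a^-}>\tau_{a^-}\rho_v^{a^-}=e^{4g_0}\tau_a\rho_v^{a^-}.$$
Thus $U_a\setminus S_{a^-}\subseteq Y_a$, which also holds at the root. Apply Lemma 9 with
$$Y^-=\{v\notin S_{a^-}:E_v^a\le\tau_a\rho_v^a\},\qquad Y^+=Y_a .$$
This establishes (4.2) at $a$.

At a leaf, every active index has $E_v^a\le p_v\le\tau_a\rho_v^a$, so it belongs to $S_a$. An interval $I\ni p_v$ containing no Poisson point determines which points are activations. If there is an activation, then $I$ lies above a positive point. So $0\notin I$, and the sign is available. This completes the induction.

*Step 5: queries.* A test costs $\tilde O(B)$, and each node has at most $H+1$ children. By (4.1) and (B.3), inheritance costs
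$$\tilde O(B)\sum_a|U_a|=\tilde O(B^3).$$
Thinning an index stops once $g<\gamma_v$, or at the exact evaluation. It therefore costs $\tilde O(B(1+Q_v))$. By Step 3, its total cost is also $\tilde O(B^3)$.

For repair, Cauchy–Schwarz with (4.1) and (B.2) gives
$$\sum_a\sqrt{1+|Y_a|}\le\tilde O(B)+\tilde O(\sqrt B)\Big(\sum_a|W_a|\Big)^{1/2}\Big(\sum_a\delta_a^2\Big)^{1/2}=\tilde O(B).$$
By Lemma 9, all repairs together use $\tilde O(\sqrt NB)$ tests, and hence $\tilde O(\sqrt NB^2)$ queries.

The failure probabilities sum to at most $8/\Lambda$. Averaging (B.1) over the points $w'_t$ gives the required representation of $\bar w$. ∎

**Proof of Theorem 5.** At most $H\le\Lambda/100$ of the guesses satisfy $\lambda\le\sigma$. With probability at least $0.9$, the conclusions of Theorem 4 hold for all of them.

For such a guess, $|\hat r-r|\le3\Delta/\lambda\le0.003$, where $r=\lambda^2/\sigma^2$. If $\hat r<1/5$, then $r<1/4$, so the next guess is still at most $\sigma$. The algorithm therefore stops at a guess with $1/6\le r\le1$.

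Theorem 2(b) gives $\|w\|\le1$ and
$$\sigma\ge\min_iX_iw\ge\hat\sigma\ge\frac{\lambda-\Delta}{\sqrt{r+4\Delta/\lambda}}\ge\sigma\Big(1-\frac{13\Delta}\lambda\Big)\ge\sigma-32\Delta .$$
The last step uses $\sigma/\lambda\le\sqrt6$. Since $32\Delta<\varepsilon$ and $B=\tilde O(1/\varepsilon)$, the theorem follows. ∎

**Proof of Corollary 6.**

*Stored data.* The coefficients in (B.1) form a table of $O(B)$ numbers per iterate. Each table is computed from at most $H+1$ earlier tables, for $\tilde O(B^2)$ time in all. Keep the tables, the activations and the sorted lists in QRAM. A term of (B.1), or a membership test, then takes $\tilde O(1)$ time.

*Poisson points.* Every window is a dyadic interval of the $2B$ batches. For each index, generate the window minima from the top down. The overall minimum is exponential with rate $2B^2$. A fair coin chooses which half inherits it. The minimum of the other half exceeds it by an independent exponential variable, with rate $B$ times that half's length. Continue in the same way within each half.

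By memorylessness this gives the correct joint law. Any $E_v^a$ can be computed from $O(H)$ variables at fixed addresses in a random string. Later points of a process are needed only during thinning, and only up to $O(\rho_v)$. We generate them classically from exponential gaps. Their total number is $\tilde O(B^2)$, except with negligible probability.

*Precision.* Generate the exponential variables from uniform ones. Outside negligible events, all uniforms involved lie in $[e^{-\Lambda},1-e^{-\Lambda}]$, and every $\gamma_v$ is at least $e^{-2\Lambda}$. With $O(\Lambda)$ bits of precision, Poisson points then have relative error at most $e^{-4\Lambda}$, and coefficients have absolute error at most $e^{-4\Lambda}$.

By (B.1), the resulting error in a rate or envelope is at most $e^{-3\Lambda}\rho_v$. Calling the estimators with half the prescribed error leaves room for this, and the final comparisons in thinning are decided correctly. The simulated run depends on these computations only through the activations and their signs, so rounding errors do not accumulate. The slack $\varepsilon-32\Delta$ allows us to shrink and round the output.

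*Randomness.* Apers and de Wolf [3, Claim 1] show that a quantum algorithm running in time $T$ with access to a uniformly random string can be simulated without the string in QRAM time $\tilde O(T)$, with the same output distribution. Applying this completes the proof. ∎

## Appendix C. Proof of the Lower Bound

We use Ambainis's adversary theorem [2]. Suppose a relation between the $0$-inputs and $1$-inputs of a partial Boolean function gives every input at least $m$ neighbors. Let $\ell_{X,s}$ be the number of neighbors of $X$ that differ from it at position $s$. Suppose that $\ell_{X,s}\ell_{X',s}\le\ell$ whenever $X$ and $X'$ are neighbors differing at $s$. Then computing the function with bounded error takes $\Omega(m/\sqrt\ell)$ quantum queries.

**Proof of Theorem 7.** Let $k=\lfloor1/(192\varepsilon^2)\rfloor\ge1$. Choose either
$$(b,L)=(\lfloor n/(2k)\rfloor,\;k)\qquad\text{or}\qquad(b,L)=(1,\;d-k-1).$$
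We use orthonormal coordinate vectors $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_k,\mathbf f_1,\dots,\mathbf f_L$. Any other columns are zero.

*The instances.* For each $j\in[k]$ there is a block of $2b$ rows. A fixed half of them have sign $s=+1$, and the others have sign $s=-1$. Exactly one row of the block is *bare* and equals $s\mathbf e_j/4$. Every other row equals $(s\mathbf e_j+2\mathbf f_c)/4$ for some $c\in[L]$, which may depend on the row. Rows outside the blocks equal $\mathbf e_0/4$.

All rows have norm at most $1$. Only the entries in the $\mathbf f$-columns vary, and each is $0$ or $1/2$, so we regard them as the input bits. Let $s_j$ be the sign of the bare row in block $j$.

*The margin.* For either choice of $(b,L)$, at most $k$ of the $\mathbf f$-columns are nonzero. Consider
$$\mathbf e_0+\sum_js_j\mathbf e_j+\sum_{c\text{ used}}\mathbf f_c .$$
This vector has norm at most $\sqrt{3k}$, and inner product at least $1/4$ with every row. Hence $\sigma\ge1/(4\sqrt{3k})\ge2\varepsilon$.

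*The reduction.* Any separator $w$ is positive on the bare rows, so $\operatorname{sign}\langle w,\mathbf e_j\rangle=s_j$ for every $j$. The $\mathbf e$-columns do not depend on the input. These signs can therefore be read without further queries, even when $w$ is given as $X^\top\alpha$. In particular, the algorithm computes $\prod_js_j$.

*The relation.* To obtain a neighbor of $X$, choose a block, one of its $b$ rows with sign opposite to the bare row, and an index $c\in[L]$. Make the chosen row bare, and give the formerly bare row an entry in column $\mathbf f_c$. This relation is symmetric and flips $\prod_js_j$. Every input has $m=kbL$ neighbors.

Two neighbors differ in two positions. Consider either one. The input that has a nonzero entry there has $L$ neighbors that delete it. The other input has $b$ neighbors that insert it. Thus $\ell=bL$, and the number of queries is
$$\Omega\big(kbL/\sqrt{bL}\big)=\Omega\big(k\sqrt{bL}\big).$$
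The first choice of parameters has $bL\ge n/4$, and the second has $bL\ge d/2$. Since $k=\Theta(1/\varepsilon^2)$, the larger of the two bounds is $\Omega(\sqrt{n+d}/\varepsilon^2)$. ∎
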